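\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\IS}{\mathrm{IS}}
\newcommand{\wh}{\widehat}
\newcommand{\ov}{\overline}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Proving the Convergence of Importance Sampling Squared via Deletion of One Draw}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Importance sampling squared (IS$^2$) estimates the marginal likelihood of a model from unbiased estimates of its likelihood. \citet{Tran2019} show that the estimator is unbiased, strongly consistent and asymptotically normal, and that its variance is estimated consistently. Their proof passes to an extended posterior distribution and then relies on the strong law of large numbers and the central limit theorem, which carry nearly all of the difficulty. We give a short proof of the full theorem that assumes neither result. Both limits are obtained by comparing the sample with the same sample after its first draw is deleted, using only basic integration theory and calculus. The almost sure part follows a known argument. The normal limit uses a reduced form of Stein's method, in which one application of l'H\^opital's rule replaces the usual bounds on the solution of Stein's equation. Posterior expectations are also treated.
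\end{abstract}

\section{Introduction}

A researcher who compares two cognitive models by simulation faces three questions. Is the estimated evidence for each model correct on average? Does it approach the true value as the simulation continues? Can the reported standard error be trusted? For hierarchical models these questions involve two layers of randomness, because the group-level parameters are simulated and the likelihood at each simulated value is itself estimated.

The main theorem of \citet{Tran2019} answers all three questions for the IS$^2$ estimator of the marginal likelihood. Its printed proof is brief because the work is delegated to two classical limit theorems. In fact, the theorem has as special cases Kolmogorov's strong law and the central limit theorem for positive variables with finite variance. We therefore count the proofs of these results as part of any proof that invokes them.

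This article gives a proof in which every step is written out. It has three features: a) it works directly with the importance weights, so no extended posterior is constructed; b) the almost sure limits and the normal limit come from the same operation, deleting the first draw, with one main computation each; and c) the normal limit needs no characteristic functions, auxiliary normal sample, second derivatives or truncation. The saving over the shortest complete proof that we can assemble from the literature lies in c).

Section~\ref{sec:setting} describes the estimator and reviews earlier proofs. Section~\ref{sec:main} states the theorem and explains the argument. Section~\ref{sec:compare} compares it with the alternatives, and Section~\ref{sec:discussion} concludes. There are two appendices. Section~\ref{app:posterior} covers posterior expectations and Section~\ref{app:proofs} gives the proofs.

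\section{Estimated Likelihoods and Existing Convergence Proofs}\label{sec:setting}

This section fixes the notation and describes the work on which the proof builds.

Let $p(\theta)$ be the prior density, $p(y|\theta)$ the likelihood, and
\[
p(y)=\int p(y|\theta)p(\theta)\,d\theta\in(0,\infty)
\]
the marginal likelihood. The posterior density is $\pi(\theta)=p(y|\theta)p(\theta)/p(y)$. In place of the likelihood we have a nonnegative estimate $\wh p_N(y|\theta)$ based on $N$ particles. For example, with $S$ subjects and random effects $\alpha_j$, one may take
\begin{equation}\label{eq:inner}
\wh p_N(y|\theta)=\prod_{j=1}^S\frac1N\sum_{k=1}^N
\frac{p(y_j|\alpha_j^{(k)},\theta)\,p(\alpha_j^{(k)}|\theta)}{m_j(\alpha_j^{(k)}|\theta,y_j)},
\end{equation}
where the $\alpha_j^{(k)}$ are drawn independently from proposal densities $m_j$.

The IS$^2$ method repeats the following step independently for $i=1,2,\dots$: draw $\theta_i$ from a proposal density $g$, then generate $\wh p_N(y|\theta_i)$. The weights, the marginal likelihood estimator and the variance estimator are
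\begin{equation}\label{eq:estimators}
W_i=\frac{\wh p_N(y|\theta_i)p(\theta_i)}{g(\theta_i)},\qquad
\wh p_{\IS^2}(y)=\frac1M\sum_{i=1}^MW_i,\qquad
\wh\sigma^2=\frac1M\sum_{i=1}^M\big(W_i-\wh p_{\IS^2}(y)\big)^2.
\end{equation}
The proposals are held fixed, so the $W_i$ are independent and identically distributed (i.i.d.).

When the likelihood is known, the limit theory is that of \citet{Geweke1989}. For estimated likelihoods, \citet{Tran2013,Tran2019} follow \citet{Pitt2012}. They introduce the error $z=\log\wh p_N(y|\theta)-\log p(y|\theta)$, a density for $z$, and a joint posterior for $(\theta,z)$, which turns IS$^2$ into ordinary importance sampling. \citet{Vihola2016} instead condition on $\theta$, using the notion of proper weighting \citep{LiuChen1998}, and we do the same. Both approaches finish by citing general limit theorems.

Several short proofs of the strong law are available. \citet{Curien2021} uses time reversal of a random walk. \citet{Fitzsimmons2021} uses the running extremum of the walk and the zero-one law, in a line of argument that goes back to \citet{Loynes1962} and \citet{Garsia1965}. The zero-one law can be avoided by noting that the exceptional event is independent of the first term, as in \citet{Douc} and the recent proof of \citet{Diskin2026}. Our proof of Lemma~\ref{lem:slln} is the running extremum argument with this observation, and we claim no novelty for it.

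For the central limit theorem, the usual proof rests on L\'evy's continuity theorem. \citet{Chin2021} gives a short elementary version of Lindeberg's proof, which replaces the summands by normal variables one at a time. The method of \citet{Stein1972} needs only one summand to be removed, but Chin regards it as less elementary because of the continuity theorem on which it depends. Our proof of Lemma~\ref{lem:clt} uses Stein's equation and his leave-one-out idea. The closest treatment known to us is \citet{Goldstein2009}, which also assumes only finite variances and proceeds through a zero-bias coupling.

\section{Establishing the Convergence of IS$^2$ by Deleting One Draw}\label{sec:main}

Fix any $N\ge1$. We use two assumptions.

\begin{assumption}\label{ass:first}
$\E[\wh p_N(y|\theta)\mid\theta]=p(y|\theta)$ for every $\theta$, and $g(\theta)>0$ whenever $\pi(\theta)>0$.
\end{assumption}

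\begin{assumption}\label{ass:second}
$\displaystyle\int_{\{g>0\}}\frac{p(\theta)^2\,\E[\wh p_N(y|\theta)^2\mid\theta]}{g(\theta)}\,d\theta<\infty$.
\end{assumption}

Both are among the hypotheses of \citet{Tran2019}. Assumption~\ref{ass:first} combines their unbiasedness and support conditions, where the support of a density is, as usual in importance sampling, the set on which it is positive. Assumption~\ref{ass:second} is their moment condition (A3) with $h=1$. To see this, note that $p(\theta)\wh p_N(y|\theta)$ equals $p(y)\pi(\theta)e^z$ where $\pi(\theta)>0$, and is zero almost surely elsewhere. The following is therefore their Theorem~1 at full strength.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:first} holds.
\begin{itemize}
\item[(i)] $\E[\wh p_{\IS^2}(y)]=p(y)$ for every $M$, and $\wh p_{\IS^2}(y)\to p(y)$ almost surely as $M\to\infty$.
\item[(ii)] If Assumption~\ref{ass:second} also holds, then $\sigma^2=\V(W_1)$ is finite and, as $M\to\infty$,
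\[
\sqrt M\big(\wh p_{\IS^2}(y)-p(y)\big)\stackrel{d}{\longrightarrow}\N(0,\sigma^2),
\qquad
\wh\sigma^2\stackrel{a.s.}{\longrightarrow}\sigma^2 .
\]
\end{itemize}
\end{theorem}

Here $\N(0,0)$ means the point mass at zero. The moments of $W_1$ are found by conditioning on $\theta_1$. For the limits, let $X_1,X_2,\dots$ be i.i.d.\ and define the partial sums with and without the first draw,
\[
S_n=X_1+\dots+X_n,\qquad S_n^\circ=X_2+\dots+X_{n+1},\qquad S_0=S_0^\circ=0.
\]
Then
\begin{equation}\label{eq:delete}
S_{n+1}=X_1+S_n^\circ,
\end{equation}
and the sequence $(S_n^\circ)$ is a copy of $(S_n)$ that is independent of $X_1$. Section~\ref{app:proofs} derives both classical results below from this decomposition.

\begin{lemma}\label{lem:slln}
If $\E|X_1|<\infty$, then $S_M/M\to\E(X_1)$ almost surely.
\end{lemma}

\begin{lemma}\label{lem:clt}
If $\E(X_1)=0$ and $\E(X_1^2)=1$, then $\P(S_M/\sqrt M\le t)\to\Phi(t)$ for every real $t$, where $\Phi$ is the standard normal distribution function.
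\end{lemma}

For Lemma~\ref{lem:slln}, deleting $X_1$ does not change whether the partial sums are unbounded above. Comparing the two running maxima shows that this event has probability zero when the mean is negative. For Lemma~\ref{lem:clt}, deleting $X_1$ moves $Z_M=S_M/\sqrt M$ by only $X_1/\sqrt M$. This gives $\E[f'(Z_M)-Z_Mf(Z_M)]\to0$ for every bounded $f$ whose derivative is bounded and uniformly continuous. No numerical bound on $f'$ is required, so it is enough to check that $f'$ is continuous and vanishes at infinity.

\section{Comparing the Proof with Earlier Proofs}\label{sec:compare}

This section explains why the classical limit theorems have to be counted, and then lists the steps that are removed.

\subsection{The classical limit theorems as special cases}

\begin{proposition}\label{prop:universal}
Let $\nu$ be any distribution on $(0,\infty)$ with finite second moment. There are a model and proposals, with $\wh p_N$ of the form \eqref{eq:inner}, for which Assumptions~\ref{ass:first} and~\ref{ass:second} hold and $W_1\sim\nu$ for every $N$.
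\end{proposition}

Theorem~\ref{thm:main} thus contains the central limit theorem for every such $\nu$. Moreover, $\wh\sigma^2+\wh p_{\IS^2}(y)^2$ is the average of the $W_i^2$, which can have any distribution on $(0,\infty)$ with finite mean. Every integrable variable is a difference of two positive integrable variables, so the theorem also contains the whole of Kolmogorov's strong law. In particular, the easier strong law for variables with finite variance does not cover $\wh\sigma^2$.

\subsection{The steps that are removed}

A complete proof of Theorem~\ref{thm:main} can be assembled from the literature by combining a moment calculation, a short proof of the strong law, and a proof of the central limit theorem. The last is the longest part. Table~\ref{tab:compare} shows what each route to it requires.

\begin{table}[ht]
\centering
\caption{Ingredients of the normal limit under a finite second moment.}\label{tab:compare}
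\medskip
\begin{tabular}{p{0.28\textwidth}p{0.64\textwidth}}
\hline\hline
Route & Ingredients\\
\hline
Characteristic functions & A second-order expansion, the Fourier transform of the normal density, and L\'evy's continuity theorem.\\[4pt]
\citet{Chin2021} & An auxiliary normal sample, normality of sums of normals, a chain of $M$ replacements, test functions with three bounded derivatives, a second-order expansion, and truncation of its remainder.\\[4pt]
\citet{Goldstein2009} & Stein's equation, bounds on the derivatives of its solution, the zero-bias distribution, and a coupling.\\[4pt]
This article & Stein's equation for a piecewise linear test function, l'H\^opital's rule, and one deletion.\\
\hline\hline
\end{tabular}
\end{table}

The other routes were designed to give more than Theorem~\ref{thm:main} needs; for example, both cited papers also treat triangular arrays. The reduction here uses the facts that the weights are identically distributed and that no rate of convergence is asserted.

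\section{General Discussion}\label{sec:discussion}

The proof of Theorem~\ref{thm:main} consists of three computations, Equations~\eqref{eq:mean}, \eqref{eq:max} and~\eqref{eq:loo}, and one limit from calculus. It does not use the form of the likelihood estimator. It applies unchanged when that estimator is discrete or can be zero, in which case the error $z$ has no density on the real line.

The improvement has limits. We match the shortest proofs of the strong law known to us and do not shorten them. The normal limit is a streamlining of Stein's method, and its calculus step is elementary enough that it may be folklore. A reader who takes both classical limit theorems for granted needs only the first proof in Section~\ref{app:proofs}. For that reader, the only gain over \citet{Tran2019} is the removal of the extended posterior.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
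\setcounter{theorem}{0}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thetheorem}{A\arabic{theorem}}

\section*{Appendix}

\section{Using the Same Lemmas for Posterior Expectations}\label{app:posterior}

The two lemmas also give Theorem~A1 of \citet{Tran2019}, which is not needed for Theorem~\ref{thm:main}. For a function $\varphi$ of $\theta$, define
\[
\wh\E_\pi(\varphi)=\frac{\sum_{i=1}^M\varphi(\theta_i)W_i}{\sum_{i=1}^MW_i},
\qquad
\wh\sigma^2(\varphi)=\frac{M\sum_{i=1}^M\big(\varphi(\theta_i)-\wh\E_\pi(\varphi)\big)^2W_i^2}{\big(\sum_{i=1}^MW_i\big)^2},
\]
with both set to zero if all $M$ weights vanish.

\begin{theorem}\label{thm:posterior}
Suppose that Assumption~\ref{ass:first} holds and $\E_\pi|\varphi|<\infty$.
\begin{itemize}
\item[(i)] $\wh\E_\pi(\varphi)\to\E_\pi(\varphi)$ almost surely.
\item[(ii)] Suppose also that Assumption~\ref{ass:second} holds, and that its integral remains finite when the integrand is multiplied by $\varphi(\theta)^2$. Then $\sqrt M\big(\wh\E_\pi(\varphi)-\E_\pi(\varphi)\big)\stackrel{d}{\to}\N\big(0,\sigma^2(\varphi)\big)$, where
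\[
\sigma^2(\varphi)=\E_\pi\left\{\big(\varphi(\theta)-\E_\pi(\varphi)\big)^2\,\frac{\pi(\theta)}{g(\theta)}\,
\frac{\E[\wh p_N(y|\theta)^2\mid\theta]}{p(y|\theta)^2}\right\}.
\]
\item[(iii)] Under the conditions of (ii), $\wh\sigma^2(\varphi)\to\sigma^2(\varphi)$ almost surely.
\end{itemize}
\end{theorem}

\section{Proofs}\label{app:proofs}

The first three proofs together form the complete proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The weights are nonnegative, so conditioning on $\theta_1$ and using Assumption~\ref{ass:first} gives
\begin{equation}\label{eq:mean}
\E(W_1)=\int_{\{g>0\}}\frac{p(y|\theta)p(\theta)}{g(\theta)}\,g(\theta)\,d\theta=p(y).
\end{equation}
This and Lemma~\ref{lem:slln} prove (i). By the same conditioning, $\E(W_1^2)$ is the integral in Assumption~\ref{ass:second}. When it is finite, Lemma~\ref{lem:slln} applied to $W_i^2$ gives
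\[
\wh\sigma^2=\frac1M\sum_{i=1}^MW_i^2-\wh p_{\IS^2}(y)^2\stackrel{a.s.}{\longrightarrow}\E(W_1^2)-p(y)^2=\sigma^2 .
\]
If $\sigma>0$, the normal limit is Lemma~\ref{lem:clt} with $X_i=(W_i-p(y))/\sigma$. If $\sigma=0$, then $\wh p_{\IS^2}(y)=p(y)$ almost surely.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slln}]
It suffices to show that $\sup_nS_n<\infty$ almost surely whenever $\E(X_1)<0$. Applying this to the variables $\pm(X_i-\E X_1)-1/k$ then gives $\limsup_M|S_M/M-\E X_1|\le1/k$ almost surely, for $k=1,2,\dots$.

Let $R_M=\max_{0\le n\le M}S_n$ and $R_M^\circ=\max_{0\le n\le M}S_n^\circ$. These are integrable, nonnegative and nondecreasing in $M$. By \eqref{eq:delete}, $R_{M+1}=\max(0,X_1+R_M^\circ)$, so the event $B=\{R_M\to\infty\}$ equals $\{R_M^\circ\to\infty\}$. Hence $B$ is independent of $X_1$, and $R_M\one_B$ has the same distribution as $R_M^\circ\one_B$. It follows that
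\begin{equation}\label{eq:max}
\begin{split}
0\le\E[(R_{M+1}-R_M)\one_B]&=\E[(R_{M+1}-R_M^\circ)\one_B]\\
&=\E[\max(X_1,-R_M^\circ)\one_B]\longrightarrow\E(X_1\one_B)=\E(X_1)\,\P(B),
\end{split}
\end{equation}
where the convergence is dominated by $|X_1|$. Since $\E(X_1)<0$, we must have $\P(B)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clt}]
Fix $a<b$. Let $h$ equal $1$ on $(-\infty,a]$, equal $0$ on $[b,\infty)$, and be linear on $[a,b]$. With $\phi=\Phi'$ and $c=\int h\phi$, define
\[
f(x)=\frac1{\phi(x)}\int_{-\infty}^x\big(h(u)-c\big)\phi(u)\,du,
\qquad\text{so that}\qquad
f'(x)-xf(x)=h(x)-c.
\]
The integral tends to zero as $x\to\pm\infty$. Writing $xf(x)$ as this integral divided by $\phi(x)/x$, l'H\^opital's rule gives
\[
\lim_{x\to\pm\infty}xf(x)=\lim_{x\to\pm\infty}\frac{c-h(x)}{1+x^{-2}}=c-h(\pm\infty).
\]
Thus the continuous functions $f$ and $f'=xf+h-c$ vanish at $\pm\infty$, so they are bounded and uniformly continuous.

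Let $Z_M=S_M/\sqrt M$ and $Y_M=Z_M-X_1/\sqrt M$. By \eqref{eq:delete}, $Y_M$ is independent of $X_1$, so $\E[X_1f(Y_M)]=0$ and $\E[X_1^2f'(Y_M)]=\E[f'(Y_M)]$. By symmetry, $\E[X_if(Z_M)]$ is the same for all $i\le M$. Therefore
\begin{equation}\label{eq:loo}
\begin{split}
\E[Z_Mf(Z_M)]&=\sqrt M\,\E\big[X_1\{f(Z_M)-f(Y_M)\}\big]\\
&=\E\left[X_1^2\int_0^1f'\Big(Y_M+\frac{sX_1}{\sqrt M}\Big)\,ds\right]\\
&=\E[X_1^2f'(Y_M)]+o(1)=\E[f'(Z_M)]+o(1).
\end{split}
\end{equation}
The last two steps hold by dominated convergence, because $\E(X_1^2)<\infty$ and
$\sup_{0\le s\le1}|f'(Y_M+sX_1/\sqrt M)-f'(Y_M)|$
is bounded by a constant and tends to zero at every sample point.

Hence $\E[h(Z_M)]-c=\E[f'(Z_M)-Z_Mf(Z_M)]\to0$. By the choice of $h$,
\[
\limsup_M\P(Z_M\le a)\le c\le\Phi(b),\qquad\liminf_M\P(Z_M\le b)\ge c\ge\Phi(a).
\]
Take $a=t$ and $b\downarrow t$ in the first chain, and $b=t$ and $a\uparrow t$ in the second.
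\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:universal}]
Let $q$ be the quantile function of $\nu$, and let the prior and $g$ be uniform on $(0,1)$. Take one subject, with a standard normal random effect $\alpha$ and proposal $m_1=p(\alpha|\theta)$. Given $(\alpha,\theta)$, let the observation be uniform on the interval of length $1/q(\theta)$ centred at zero, and suppose that $y=0$ is observed. Every term in the sum in \eqref{eq:inner} then equals $q(\theta)=p(y|\theta)$. Hence $W_1=q(\theta_1)\sim\nu$, and both assumptions hold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:posterior}]
Let $D_i=(\varphi(\theta_i)-\E_\pi(\varphi))W_i$, and let a bar denote the average over $i\le M$. Conditioning as in \eqref{eq:mean} gives $\E|D_1|=p(y)\E_\pi|\varphi-\E_\pi(\varphi)|<\infty$ and $\E(D_1)=0$. Almost surely $\ov W\to p(y)>0$, so for all large $M$,
\[
\delta_M:=\wh\E_\pi(\varphi)-\E_\pi(\varphi)=\frac{\ov D}{\ov W},
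\qquad
\wh\sigma^2(\varphi)=\frac{\ov{D^2}-2\delta_M\ov{DW}+\delta_M^2\ov{W^2}}{(\ov W)^2}.
\]
Lemma~\ref{lem:slln} gives $\delta_M\to0$ almost surely, which is (i). Under the conditions of (ii), $D_1$ and $W_1$ are square integrable, and conditioning gives $\E(D_1^2)=p(y)^2\sigma^2(\varphi)$. Applying Lemma~\ref{lem:slln} to each average in the second formula proves (iii).

Finally, $\sqrt M\,\ov D/p(y)\stackrel{d}{\to}\N(0,\sigma^2(\varphi))$, by Lemma~\ref{lem:clt} if $\sigma^2(\varphi)>0$ and trivially otherwise. Multiplication by a factor that tends to one almost surely does not change a limit in distribution (Slutsky's lemma). Taking the factor $p(y)/\ov W$ proves (ii).
\end{proof}

\end{document}
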